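\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ux}{\underline{x}}
\newcommand{\II}{\mathbf{1}_{\mathrm{II}}}

\begin{document}
\title{How To Sell in a Sequential Auction Market:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One unit is offered to $N\geq3$ buyers whose values are independent draws from a regular distribution. Unserved buyers go on to a rival's second-price auction with reserve price $r$. Hendricks and Wiseman state a revenue-maximizing mechanism for each $r$. When $r$ does not bind, or is at least the monopoly reserve, I prove their result by merging the two sellers and applying Myerson's lemma twice. For intermediate $r$, one more inequality proves it under an explicit condition, provided that a choice they leave open is made in favor of the second-highest buyer. The condition is also necessary: when it fails, their characterization is false. With the same proviso, the characterization holds for every $r$ among deterministic, ex post incentive compatible mechanisms. I do not determine the unrestricted optimum when the condition fails.
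\end{abstract}

\section{Introduction}

Buyers who lose an auction can often bid for the same good in a later one. The earlier seller then influences more than who gets her own unit. By serving a strong buyer, she also lowers the price in the later auction, and she can charge for doing so.

Hendricks and Wiseman \cite{HW} (henceforth HW) ask how she should sell when the later auction is a second-price auction with reserve price $r$. There are $N\geq 3$ buyers with independent values drawn from a distribution $F$ on $[\ux,\bar x]$, with density $f$ and increasing virtual value $\psi$. For $r=0$, HW's Theorem 2 says that she should sell to the \emph{second}-highest buyer, exactly when
\[
\psi(x_{(2)})+x_{(2)}-x_{(3)}\geq0,
\]
and collect payments from the top two. Their Theorem 4 treats $r\geq\psi^{-1}(0)$. Their Theorems 6 and 7 treat the intermediate range $\ux<r<\psi^{-1}(0)$, where the first-order approach fails. The argument writes the payoff from each misreport as a sum of integrals over order statistics, differentiates twice, derives an envelope formula, and verifies monotonicity case by case. The intermediate range takes two further continua of Lagrange multipliers.

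This paper gives a proof without those steps. The two sellers together run an ordinary private-values mechanism, so Myerson's lemma gives their joint revenue. Subtracting the same formula for a first seller who never sells leaves the first seller's revenue. A sale is worth the virtual value of the additional buyer served, plus the revenue that the second seller loses. HW's Theorems 2 and 4 follow in full from a three-row table and a comparison of prices.

In the intermediate range I use one additional deviation, in which a buyer reports a random value below $r$. It proves optimality whenever
\begin{equation}
rF(r)\ \geq\ (N-1)\int_r^{\bar x}\big[r-s-\psi(s)\big]^+f(s)\,ds.\label{eq:condition}
\end{equation}
The rest of HW's claim cannot be proved, because it is false. Whenever Condition \ref{eq:condition} fails in this range, I construct mechanisms that satisfy HW's constraints and earn strictly more than theirs. Their Theorem 7 also allows either of the top two buyers to be served at certain profiles, but always serving the highest is not incentive compatible. I serve the second-highest. With that choice, I show that their Theorems 6 and 7 do hold among deterministic, ex post incentive compatible mechanisms.

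The closest work is of course HW. The model and the mechanisms proved optimal here are theirs. They also explain the allocation rule informally by comparing surplus with and without a sale, and they observe that their third-price auction is ex post incentive compatible. Their paper has a journal version \cite{HWTE} and a companion working paper \cite{HWWP}. I know those two only from their abstracts, so all theorem numbers, comparisons, and corrections here refer to \cite{HW}.

The only outside result that I use is from Myerson \cite{Myerson}. The device of bounding revenue with a report redrawn from a truncated prior comes from Bergemann et al.\ \cite{BBM}. Carroll and Segal \cite{CS} also work with non-local incentive constraints, in a model of resale. Jehiel et al.\ \cite{JMS} study optimal selling with externalities more generally. One of my counterexamples uses lotteries, whose value to a seller facing competition appears in different, single-buyer models in Lucier and Saxena \cite{LS} and Babaioff et al.\ \cite{BGLS}.

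Section \ref{sec:model} sets out the model and the revenue formula. Sections \ref{sec:zero} and \ref{sec:positive} contain the whole optimality proof, without and with a binding reserve price. Section \ref{sec:compare} states the counterexamples and the result for deterministic mechanisms, which are proved in the appendix. Section \ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

The $N\geq3$ buyers are risk neutral and have unit demand. Their values $X_i$ are independent draws from $F$, which has support $[\ux,\bar x]$, $\ux\geq0$, and a continuous density $f$. The virtual value $\psi(x)=x-(1-F(x))/f(x)$ is weakly increasing. It is finite in the interior of the support and is defined by limits at the endpoints. Write $\psi^{-1}(0)$ for the least $x$ with $\psi(x)\geq0$. The ordered values are $x_{(1)}\geq\dots\geq x_{(N)}$, and those of a given buyer's rivals are $y_{(1)}\geq\dots\geq y_{(N-1)}$. Capital letters denote the corresponding random variables.\footnote{Ties may be broken at random or in a fixed order. They have probability zero, and in the ex post arguments below a truthful buyer who ties is indifferent to how the tie is broken. I ignore them.}

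The first seller chooses a direct mechanism, possibly asymmetric or random, to maximize her expected revenue $R$. Buyers who do not get her unit then bid their values, as is dominant, in a second-price auction for an identical unit with reserve price $r\in[0,\bar x)$. If she withholds her unit and charges nothing, a buyer of type $x$ gets the \emph{withholding payoff} $(x-\max\{r,y_{(1)}\})^+$. Let $U^0(x)$ be its expectation, and let $U_i(x)$ be buyer $i$'s expected payoff over both periods under truthful reporting.

As in HW, a mechanism is \emph{incentive compatible} if truthful reporting is a Bayesian equilibrium, and \emph{individually rational} if $U_i\geq U^0$ for all $i$. It is \emph{feasible} if it is both, and \emph{optimal} if it maximizes $R$ among feasible mechanisms. It is \emph{ex post} incentive compatible if truth is a best reply to every profile of truthful rivals.

I use Myerson's lemma \cite[Lemma 2 and the proof of Lemma 3]{Myerson} in the following form. Suppose that in a Bayesian incentive compatible direct mechanism with independent private values, buyer $i$ obtains a unit with probability $Q_i(x)$ when he reports $x$. Then $U_i(x)=U_i(\ux)+\int_{\ux}^xQ_i(s)\,ds$, and his ex ante expected payment is $E[\psi(X_i)Q_i(X_i)]-U_i(\ux)$. The statement concerns one buyer at a time, so the number of units for sale is irrelevant.

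Call a buyer \emph{marginal} if he ends up with a unit but would not have had one under withholding. A sale by the first seller deprives no one of a unit and creates at most one marginal buyer. Define the \emph{score} $\sigma$ of an outcome as the virtual value of the marginal buyer, if any, plus the fall in the second seller's revenue relative to withholding. Withholding scores zero, and there are three kinds of sale:
\begin{center}\small
\begin{tabular}{llll}
\hline
Kind & Recipient & Marginal value & Score\\
\hline
I & one of the top two, when $x_{(2)}\geq r$ & $x_{(2)}$ & $\psi(x_{(2)})+x_{(2)}-\max\{r,x_{(3)}\}$\\
II & the highest, when $x_{(1)}\geq r>x_{(2)}$ & none & $r$\\
III & the $k$-th highest, in any other case & $x_{(k)}$ & $\psi(x_{(k)})$\\
\hline
\end{tabular}
\end{center}
When $x_{(2)}\geq r$, a sale of kind III has $k\geq3$, so it scores no more than a sale of kind I.

\begin{lemma}\label{lem:revenue}
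In an incentive compatible mechanism, let $m_i(s)$ be the probability that buyer $i$ is marginal given $X_i=s$. Then
\[
U_i(x)-U^0(x)=U_i(\ux)+\int_{\ux}^x m_i(s)\,ds
\qquad\text{and}\qquad
R=E[\sigma]-\sum_iU_i(\ux).
\]
\end{lemma}

\begin{proof}
Merge the two periods into one direct mechanism that submits each remaining buyer's report as his bid in the second auction. Truth earns the same as before. A misreport earns no more than before, since bidding one's value is dominant. The merged mechanism is therefore incentive compatible, and its revenue is the sum of the two sellers' revenues. Apply Myerson's lemma to it and to the second auction run alone, where $U^0(\ux)=0$, and subtract.
\end{proof}

Thus every feasible mechanism has $R\leq E[\sigma]$, with equality if the lowest type gets zero.

\section{The Optimal Mechanism when $r\leq\ux$}\label{sec:zero}

When $r\leq\ux$, and in particular when $r=0$, a sale of kind I is always available. Lemma \ref{lem:revenue} then gives
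\begin{equation}
R\leq E\max\{\psi(X_{(2)})+X_{(2)}-X_{(3)},\,0\}.\label{eq:bound}
\end{equation}
HW's modified third-price auction attains this bound. For later use, I define it and check its incentives for every $r$.

\begin{definition}
Let $a(z)=\min\{s\geq z:s+\psi(s)\geq z\}$. Given the reports, put $z=\max\{r,x_{(3)}\}$. If $x_{(2)}\geq a(z)$, mechanism $M^-$ sells to the second-highest buyer at price $a(z)$ and charges the highest buyer $a(z)-z$. Otherwise it withholds. There are no other payments.
\end{definition}

Fix a buyer's rivals, and put $z=\max\{r,y_{(2)}\}$ and $p=a(z)\geq z$. If his type is $x$ and he reports $q$, one of two things happens.
\begin{itemize}
\item If $\min\{q,y_{(1)}\}\geq p$, he either buys at price $p$, or pays $p-z$ and faces price $z$ in the second auction. He gets at most $(x-p)^+$, with equality if $x\geq p$.
\item Otherwise he pays nothing, and the unit is withheld or goes to his second-highest rival. He gets his withholding payoff.
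\end{itemize}
If $y_{(1)}<p$, his report is irrelevant. If $y_{(1)}\geq p$, he weakly prefers the first outcome when $x\geq p$ and the second when $x<p$, and truth selects accordingly. So $M^-$ is ex post incentive compatible and individually rational, and the lowest type gets zero.

Mechanism $M^-$ makes a sale of kind I exactly when that sale is available and has a nonnegative score. For $r\leq\ux$ it therefore attains the bound in Expression \ref{eq:bound}. This proves HW's Theorem 2.

\begin{theorem}\label{thm:zero}
If $r\leq\ux$, then $M^-$ is optimal.
\begin{enumerate}
\item \textbf{Allocation rule:} The unit goes to the second-highest buyer if $\psi(x_{(2)})+x_{(2)}\geq x_{(3)}$, and is withheld otherwise.
\item \textbf{Transfers:} After a sale, the second-highest buyer pays $a(x_{(3)})$ and the highest pays $a(x_{(3)})-x_{(3)}$. Nothing else is paid.
\item \textbf{Revenue:} $R=E\max\{\psi(X_{(2)})+X_{(2)}-X_{(3)},0\}$.
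\end{enumerate}
\end{theorem}

\section{The Optimal Mechanism when $r>\ux$}\label{sec:positive}

The mechanisms in HW's Theorems 4 and 7 have a common description.

\begin{definition}
Let $\rho=\min\{r,\psi^{-1}(0)\}$. Mechanism $M^+$
\begin{enumerate}
\item follows $M^-$ if $x_{(3)}\geq r$;
\item sells to the second-highest buyer at price $r$ if $x_{(2)}\geq r>x_{(3)}$;
\item runs a second-price auction with reserve price $\rho$ if $x_{(2)}<r$.
\end{enumerate}
\end{definition}

To check incentives, count a buyer's rivals with values of at least $r$.
\begin{itemize}
\item With none, he buys at price $\max\{\rho,y_{(1)}\}\leq r$ if his report reaches that price. Otherwise he pays nothing and faces price $r$ later. Truth is optimal.
\item With one, every report makes him either buy at price $r$, or pay nothing and face price $r$ later. Truth earns the maximum, $(x-r)^+$.
\item With two or more, every report pays him what it does under $M^-$. For reports of at least $r$ the mechanisms coincide, and a lower report earns the withholding payoff in both.
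\end{itemize}
So $M^+$ is also ex post incentive compatible and individually rational, and the lowest type gets zero.

\subsection{If $r\in[\psi^{-1}(0),\bar x)$}

Here $a(z)=z$ for $z\geq r$, and $M^+$ maximizes the score at every profile. If $x_{(2)}\geq r$, it makes a sale of kind I, which scores at least $\psi(x_{(2)})\geq0$. If $x_{(1)}\geq r>x_{(2)}$, it scores $r$, which exceeds $\psi(x_{(k)})$ for $k\geq2$. If $x_{(1)}<r$, it scores $\max\{\psi(x_{(1)}),0\}$.

When $x_{(2)}\geq r$, the seller may equally sell to the highest buyer at the same price, with no other payments. The score is unchanged. A buyer with $y_{(1)}\geq r$ can still do no better than buy at, or face, the price $\max\{r,y_{(2)}\}$, and truth still earns $(x-\max\{r,y_{(2)}\})^+$. This proves HW's Theorem 4.

\begin{theorem}\label{thm:high}
If $r\geq\psi^{-1}(0)$, then $M^+$ is optimal. It remains optimal if, when $x_{(2)}\geq r$, either of the top two buyers receives the unit and pays $\max\{r,x_{(3)}\}$.
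\end{theorem}

\subsection{If $r\in(\ux,\psi^{-1}(0))$}

Now $\rho=r$. Write $c=a(r)$, so that $c+\psi(c)=r$ and $r<c<\psi^{-1}(0)$. When $x_{(3)}<r\leq x_{(2)}<c$, mechanism $M^+$ makes sales with negative scores. They are the cost of the profitable sales of kind II, which tempt a buyer to report below $r$ and so remove his only serious rival. The next definition measures that cost.

\begin{definition}
For $s\in(\ux,\bar x]$ and $y\in[r,\bar x]$, let
\[
w(s)=\big[-\psi(s)-(s-r)^+\big]^+f(s),\qquad
\kappa(y)=r-\frac{N-1}{F(r)}\int_r^yw(s)\,ds.
\]
\end{definition}

The weight $w$ equals $[r-s-\psi(s)]f(s)$ on $[r,c]$ and vanishes above $c$. Hence $\kappa$ is nonincreasing and is constant above $c$, and Condition \ref{eq:condition} says that $\kappa(c)\geq0$. The weight $w$ is itself nonincreasing. Indeed, substituting $f=(1-F)/(s-\psi)$ gives, on $(\ux,c]$,
\[
w(s)=(1-F(s))\left[1-\frac{1+(1-r/s)^+}{1+|\psi(s)|/s}\right].
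\]
Since $\psi$ is negative and increasing there, both factors are nonnegative and nonincreasing.

\paragraph{The deviation.}
Take any feasible mechanism, and let $\II$ indicate a sale of kind II. For $q<r\leq x$, compare types $x$ and $q$ of buyer $i$ when both report $q$. They make the same transfer. Let $u$ be type $x$'s withholding payoff. If $i$ gets the first unit, type $x$ earns $x-q\geq u$ more than type $q$. If not, type $q$ earns nothing in the second auction and type $x$ earns at least $u$. After a sale of kind II, he earns $x-r=u+\min\{x,x_{(1)}\}-r$. Incentive compatibility therefore requires
\[
U_i(x)\geq U_i(q)+U^0(x)+E\big[\II\,(\min\{x,X_{(1)}\}-r)\mid X_i=q\big].
\]
Use Lemma \ref{lem:revenue}, which also gives $U_i(q)\geq U_i(\ux)$. Average over $q$ drawn from $F$ conditional on $q<r$, and sum over $i$. Exactly $N-1$ buyers are below $r$ at a sale of kind II. With $m=\sum_im_i$ and $g=\mathbf 1_{[\ux,x]}$, the result is
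\begin{equation}
\int_{\ux}^{\bar x}g(s)m(s)\,ds\ \geq\ \frac{N-1}{F(r)}\,E\left[\II\int_r^{X_{(1)}}g(s)\,ds\right].\label{eq:deviation}
\end{equation}
This also holds for $x<r$, when the right side is zero. The nonincreasing function $w=\int_0^\infty\mathbf 1_{\{w>t\}}\,dt$ is a mixture of such indicators, so Expression \ref{eq:deviation} holds for $g=w$.

For $M^+$ and $g=w$ it is an equality. A type below $r$ is never marginal. A type $s\in(r,c)$ is marginal exactly when one rival is above $s$ and the rest are below $r$, because $a(z)\geq c$ for $z\geq r$. Both sides thus equal $N(N-1)F(r)^{N-2}\int_r^cw(s)(1-F(s))\,ds$.

\paragraph{The bound.}
Define an adjusted score $\tilde\sigma$ by adding $w(s)/f(s)$ when the marginal buyer has value $s$, and by replacing the score $r$ of a sale of kind II with $\kappa(x_{(1)})$. Expression \ref{eq:deviation} with $g=w$ says that $E[\sigma]\leq E[\tilde\sigma]$. Hence $R\leq E[\tilde\sigma]$ for every feasible mechanism, with equality for $M^+$. Since $\psi(s)+w(s)/f(s)=\max\{\psi(s),-(s-r)^+\}$, the adjusted scores are
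\[
\text{I: }\max\{\psi(x_{(2)})+x_{(2)},r\}-\max\{r,x_{(3)}\},\qquad
\text{II: }\kappa(x_{(1)}),\qquad
\text{III: at most }\psi(x_{(k)})^+.
\]
Under Condition \ref{eq:condition}, $M^+$ maximizes $\tilde\sigma$ at every profile:
\begin{itemize}
\item Kind III can be positive only if $x_{(k)}>r$. Then $k\geq3$, and kind I is at least as good.
\item Kind II, available when $x_{(1)}\geq r>x_{(2)}$, is nonnegative.
\item Kind I, available when $x_{(2)}\geq r$, is nonnegative if $x_{(3)}<r$ or $x_{(2)}\geq a(x_{(3)})$. It is nonpositive otherwise.
\end{itemize}
This proves the following.

\begin{theorem}\label{thm:middle}
If $\ux<r<\psi^{-1}(0)$ and Condition \ref{eq:condition} holds, then $M^+$ is optimal.
\end{theorem}

\section{Revenue Comparisons}\label{sec:compare}

For $\ux<r<\psi^{-1}(0)$, HW choose between the two mechanisms by the sign of a quantity that they call $Z^r(r)$. In the present notation it is
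\[
Z=F(r)\int_r^{\bar x}\kappa(y)\,dF(y).
\]
Their Theorem 6 asserts that $M^-$ is optimal if $Z\leq0$, and their Theorem 7 that $M^+$ is optimal if $Z\geq0$. Condition \ref{eq:condition} implies $Z>0$, so Theorem \ref{thm:middle} agrees with them where it applies. It cannot be extended.

\begin{proposition}\label{prop:false}
Let $\ux<r<\psi^{-1}(0)$.
\begin{enumerate}
\item If Condition \ref{eq:condition} fails, a deterministic feasible mechanism earns more than $M^+$, by the amount $NF(r)^{N-1}(1-F(c))\,|\kappa(c)|$.
\item Whatever the sign of $Z$, a randomized, ex post incentive compatible, feasible mechanism earns more than $M^-$.
\item The variant of $M^+$ that sells to the highest buyer at price $r$ when $x_{(2)}\geq r>x_{(3)}$ is not incentive compatible.
\end{enumerate}
\end{proposition}

The first improvement relies on incentives that hold only in expectation over rivals, and the second relies on lotteries. Excluding both restores HW's criterion.

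\begin{theorem}\label{thm:deterministic}
Let $\ux<r<\psi^{-1}(0)$. Among feasible mechanisms that are deterministic and ex post incentive compatible, $M^-$ maximizes revenue if $Z\leq0$, and $M^+$ does if $Z\geq0$. (Ties are broken in a fixed order.)
\end{theorem}

\subsection{Example: Three buyers, uniform values}

Let $N=3$, $F=U[0,1]$, and $0<r<1/2$. Then
\[
c=\frac{1+r}{3},\qquad \kappa(c)=r-\frac{(1-2r)^2}{3r},\qquad Z=r^2(1-r)-\frac{(1-2r)^2(8-7r)}{27}.
\]
Condition \ref{eq:condition} holds exactly when $r\geq2-\sqrt3\approx0.268$. At $r=0.265$ it fails although $Z>0$, which contradicts HW's Theorem 7.

At $r=1/4$ we have $Z=-19/1728$, so HW's Theorem 6 prescribes $M^-$. The mechanism in part 1 of Proposition \ref{prop:false} differs from $M^-$ only when $x_{(3)}<r$. Adding up expected payments on that event gives $345/2304$ for the former and $343/2304$ for $M^-$.

\section{Concluding Remarks}\label{sec:conclusion}

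HW's mechanism, with the second-highest buyer served where they leave a choice, is optimal exactly when $r\leq\ux$ or Condition \ref{eq:condition} holds. (The condition is automatic for $r\geq\psi^{-1}(0)$.) The proof of optimality needs only Myerson's lemma and one averaged deviation. When $r>\ux$ and the condition fails, their mechanism is the best deterministic, ex post incentive compatible one, but the seller can do strictly better. I do not know the optimal mechanism in that case.

\section{Appendix: Proving Proposition \ref{prop:false} and Theorem \ref{thm:deterministic}}

Throughout, $\ux<r<\psi^{-1}(0)$. A buyer's \emph{gain} is his payoff minus his withholding payoff. When $x_{(3)}<r\leq x_{(2)}<c$, a sale of kind I scores $-w(x_{(2)})/f(x_{(2)})$.

\subsection{Improving on $M^+$}

On $[r,c]$ we have $w(s)+rf(s)=1-F(s)-2(s-r)f(s)$. Integration by parts gives
\[
\tau\equiv\int_r^c[w(s)+rf(s)]\,ds=(c-r)(1-F(c))-\int_r^c(y-r)\,dF(y),
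\]
and $\tau>0$. Change $M^+$ in two ways. Cancel the sale and its payment when $x_{(3)}<r$ and $x_{(2)}<c\leq x_{(1)}$. Charge a fee $\tau/(1-F(r))$ to each buyer who reports at least $c$ and has exactly one rival reporting at least $r$.

Consider a buyer of type $x$ who reports $q$. If no rival reaches $r$, he gets at most $(x-r)^+$, and truth attains it. If two or more do, the changes can only cancel a sale to his second-highest rival, so his payoffs are as under $M^+$.

Suppose that exactly one rival reaches $r$, with value $y$. A sale occurs exactly when $q$ and $y$ are on the same side of $c$. He then buys at price $r$ or faces price $r$ later. Before the fee, he gains at most $(\min\{x,y\}-r)^+$, with equality if $q=x$. His expected gain on this event, divided by $(N-1)F(r)^{N-2}$, is thus at most
\begin{align*}
A(x)&=\int_r^c(\min\{x,y\}-r)^+\,dF(y)&&\text{if }q<c,\\
B(x)&=\int_c^{\bar x}(\min\{x,y\}-r)^+\,dF(y)-\tau&&\text{if }q\geq c,
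\end{align*}
again with equality if $q=x$. The difference $A-B$ equals $\tau$ on $[\ux,r]$, is concave on $[r,c]$, vanishes at $c$, and decreases thereafter. So $A\geq B$ below $c$ and $B\geq A$ above it, and truth is optimal. Since $A\geq0$, the mechanism is individually rational, and the lowest type still gets zero.

By Lemma \ref{lem:revenue}, revenue changes by minus the expected score of the cancelled sales. That expected score is
\[
N(1-F(c))\left[rF(r)^{N-1}-(N-1)F(r)^{N-2}\int_r^cw(s)\,ds\right]=NF(r)^{N-1}(1-F(c))\,\kappa(c),
\]
which is negative when Condition \ref{eq:condition} fails. This proves part 1. \qed

\subsection{Improving on $M^-$}

Fix $b\in(\ux,r)$ and $\delta\in(0,1)$. Let $h(r)=1$ and
\[
h(y)=\min\left\{1,\frac{\delta(r-b)}{N(y-r)}\right\}\quad\text{for }y>r.
\]
With probability $\delta$, the seller picks a buyer uniformly at random and sells to him at price $b$ if he reported at least $b$. With probability $1-\delta$, she runs $M^-$ with one addition. When $x_{(1)}\geq r$ and $x_{(2)}<b$, so that $M^-$ would withhold, she sells to the highest buyer at price $r$ with probability $h(x_{(1)})$.

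Fix a buyer's rivals. Without the added sales, truth is optimal and has a nonnegative gain in each branch. An added sale changes a truthful buyer's payoff by zero, and it never benefits its purchaser, who could have bought later at price $r$. It benefits another buyer only if he has $x>r$ and reports below $b$. His expected benefit is then at most $h(y_{(1)})(y_{(1)}-r)\leq\delta(r-b)/N$. But that report forfeits a $\delta/N$ chance of buying at price $b$, which is worth at least $r-b$ to him. The mechanism is therefore ex post incentive compatible and individually rational.

If $R^-$ is the revenue of $M^-$, the new revenue is at least
\[
(1-\delta)\left[R^-+rNF(b)^{N-1}\int_r^{\bar x}h(y)\,dF(y)\right].
\]
As $\delta\downarrow0$, monotone convergence gives
\[
\frac1\delta\int_r^{\bar x}h(y)\,dF(y)\ \longrightarrow\ \frac{r-b}{N}\int_r^{\bar x}\frac{f(y)}{y-r}\,dy=\infty,
\]
because $f$ is continuous and positive at $r$. For small $\delta$ the revenue exceeds $R^-$. This proves part 2. \qed

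\subsection{Serving the highest buyer}

In the variant, take a type $x\in(r,c)$. Truth earns $x-r$ if at most one rival reaches $r$. Otherwise it earns the withholding payoff, since $a(y_{(2)})\geq c>x$. A report below $r$ earns at least as much in both cases. With positive probability, exactly two rivals reach $r$ and $y_{(2)}<x<y_{(1)}$. The low report then removes his strongest rival and earns $x-y_{(2)}$ instead of zero. This proves part 3. \qed

\subsection{Deterministic mechanisms}

The proof of Theorem \ref{thm:deterministic} makes rigorous, for this class, the cutoff reasoning that HW use to guess their multipliers. Let $D$ be the set of profiles with $x_{(3)}<r\leq x_{(1)}$ and $x_{(2)}<c$. Off $D$, both $M^-$ and $M^+$ maximize the score: they withhold if $x_{(1)}<r$, and otherwise make a sale of kind I exactly when its score is nonnegative. On $D$, their contributions to the expected score are $0$ and $NF(r)^{N-2}Z$, respectively. By Lemma \ref{lem:revenue}, it suffices to show that every deterministic, ex post incentive compatible mechanism has
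\begin{equation}
E[\sigma\mathbf 1_D]\leq NF(r)^{N-2}\max\{Z,0\}.\label{eq:target}
\end{equation}

Sales of kind III have negative scores on $D$, so discard them. Assign the score of a sale of kind I on $D$ to the ordered pair $(j,i)$ of the highest and second-highest buyers. Divide the score of a sale of kind II to buyer $j$ equally among the $N-1$ pairs $(j,i)$. Now fix a pair, and fix values below $r$ for the other $N-2$ buyers. Expression \ref{eq:target} follows if the pair's conditional expected share is at most $\max\{Z,0\}/(N-1)$.

Call $(x_j,x_i)$ \emph{served} if the first unit goes to $j$ or to $i$. The following holds, and so does its counterpart with $i$ and $j$ exchanged:
\begin{equation}
\text{if $(y,q)$ is served and $y>\max\{q,r\}$, then $(y,s)$ is served for all $s>\max\{q,r\}$.}\label{eq:monotone}
\end{equation}
To see this, let $G(x)$ be the gain, before transfers, to type $x$ of buyer $i$ from the allocation at $(y,q)$. It is $\min\{x,y\}$ if $i$ gets the unit and $(\min\{x,y\}-r)^+$ if $j$ does. In both cases $G(s)>G(q)$. If $(y,s)$ were not served, its allocation would give every type a gain of zero before transfers. Adding the two incentive constraints between $q$ and $s$ would then give $G(q)\geq G(s)$, a contradiction.

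Let $S$ be the set of $y>r$ such that $j$, with value $y$, gets the first unit with positive probability given $X_i<r$. If $S$ is empty, the pair's expected share is at most zero. Otherwise let $x^*=\inf S$. By Expression \ref{eq:monotone}, $(y,s)$ is served whenever $y\in S$ and $s>r$. It is also served whenever $x^*<s<y$. For that, choose $y'\in S$ below $s$, note that $(y',s)$ is served, and raise $y'$ to $y$ by the counterpart of Expression \ref{eq:monotone}.

Sales of kind I have nonpositive scores on $D$, so we may count only those on the disjoint sets $\{y\in S,\ r<s<x^*\}$ and $\{x^*<s<y\}$. With $\pi=\Pr(X_j\in S)$, the pair's expected share is at most
\begin{multline*}
\frac{rF(r)}{N-1}\,\pi-\pi\int_r^{x^*}w(s)\,ds-\int_{x^*}^{\bar x}\int_{x^*}^yw(s)\,ds\,dF(y)\\
=\frac{F(r)}{N-1}\left\{\pi\kappa(x^*)+\int_{x^*}^{\bar x}[\kappa(y)-\kappa(x^*)]\,dF(y)\right\}.
\end{multline*}
If $\kappa(x^*)\leq0$, the term in braces is nonpositive. If $\kappa(x^*)>0$, then $\kappa>0$ on $[r,x^*]$. Since $\pi\leq1-F(x^*)$, the term in braces is then at most
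\[
\int_{x^*}^{\bar x}\kappa\,dF\leq\int_r^{\bar x}\kappa\,dF=\frac{Z}{F(r)}.
\]
This proves Expression \ref{eq:target} and the theorem. \qed

\begin{thebibliography}{9}
\bibitem{BGLS} Babaioff, M., Y. Grofman, B. Lucier, and R. R. Saxena (2026). ``On Competing Sellers with Substitutable Goods,'' arXiv:2611.06595.

\bibitem{BBM} Bergemann, D., B. Brooks, and S. Morris (2020). ``Countering the Winner's Curse: Optimal Auction Design in a Common Value Model,'' \emph{Theoretical Economics}, 15: 1399--1434.

\bibitem{CS} Carroll, G. and I. Segal (2019). ``Robustly Optimal Auctions with Unknown Resale Opportunities,'' \emph{Review of Economic Studies}, 86: 1527--1555.

\bibitem{HW} Hendricks, K. and T. Wiseman (2021). ``How To Sell (or Procure) in a Sequential Auction Market,'' arXiv:2110.13121, manuscript dated February 2021.

\bibitem{HWWP} Hendricks, K. and T. Wiseman (2021). ``Competing Mechanisms in Sequential Sales,'' working paper, November 2021.

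\bibitem{HWTE} Hendricks, K. and T. Wiseman (2022). ``How to Sell in a Sequential Auction Market,'' \emph{Theoretical Economics}, 17: 1451--1471.

\bibitem{JMS} Jehiel, P., B. Moldovanu, and E. Stacchetti (1996). ``How (Not) to Sell Nuclear Weapons,'' \emph{American Economic Review}, 86: 814--829.

\bibitem{LS} Lucier, B. and R. R. Saxena (2025). ``Approximately Optimal Mechanism Design for Competing Sellers,'' arXiv:2505.19453.

\bibitem{Myerson} Myerson, R. (1981). ``Optimal Auction Design,'' \emph{Mathematics of Operations Research}, 6: 58--73.
\end{thebibliography}
\end{document}
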